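\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the Distribution of Random Maximum A-Posteriori Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference with low dimensional maximum a-posteriori (MAP) perturbations rests on one random variable, the value of the perturbed MAP problem. Concentration inequalities bound its tails but leave its distribution unknown. We prove a central limit theorem that covers all attractive models, on any graph and with couplings of any strength. With $n$ variables, the value is within $O(1/(\eta\sqrt n))$ of a Gaussian in total variation, for all uniform external fields outside a set of measure $\eta$. The rate is optimal, and no decay of correlations is assumed. For binary labels we also identify the exceptions: the value is asymptotically Gaussian if and only if the fraction of ones in the perturbed MAP assignment concentrates. For arbitrary potentials we bound the distance to a Gaussian by the skewness and determine all possible limit laws. Consequences include tail bounds with the true variance, confidence intervals from two MAP calls, and a central limit theorem for the random field Ising model under arbitrary boundary conditions, for all but countably many mean fields.
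\end{abstract}

\section{Introduction}

Many prediction problems in vision and language are posed as the maximization of a potential function over a very large set of discrete structures. Solvers for this \emph{maximum a-posteriori} (MAP) problem are often fast even when sampling from the associated Gibbs distribution is slow. The MAP perturbation approach takes advantage of this by adding independent Gumbel noise to each label of each variable and calling the solver \cite{PY}. The optimal value $V$ is the basic statistic of the method. Its expectation bounds the log-partition function \cite{HJ} and drives a sequential sampler \cite{HMJ}. In practice the expectation is replaced by an average of a few draws.

Orabona, Hazan, Sarwate and Jaakkola \cite{OHSJ} asked how $V$ fluctuates. For a model with $n$ variables they proved that $\log\E e^{\lambda(V-\E V)}\le 5n\lambda^2$ when $|\lambda|\le 1/10$, and they measured the tails of $V$ for attractive models on a grid. Such an inequality does not identify the law of $V$. One expects a Gaussian, but the usual route to a central limit theorem goes through weak dependence, and the method was designed for strongly coupled models. The expectation can also be wrong. If the couplings force $n$ binary variables to agree, then $V$ is the larger of two independent sums.

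We show that in attractive models such failures are rare, whatever the graph and the couplings. Let $V_t$ be the value after a uniform field $t\sum_i x_i$ is added to the potential, and let $\dist(V_t)$ be its total variation distance from the Gaussian with the same mean and variance. Our main result, Theorem~\ref{thm:main}, is that
\[
\int_{\R}\big(\sqrt n\,\dist(V_t)-C\big)_+\,dt\le C,
\]
where $C$ depends only on the number of labels. For most fields, then, every attractive model is as close to Gaussian as a model with no couplings at all. For most fields the log moment generating function also matches that of the Gaussian, to leading order, throughout the range $\lambda=o(1)$ (Theorem~\ref{thm:mgf}). For binary labels, the central limit theorem fails exactly when the fraction of ones in the perturbed MAP assignment stays random in the limit (Theorem~\ref{thm:converse}). For arbitrary potentials, the limit laws of $(V-\E V)/\sqrt n$ are exactly the centered, nondecreasing, convex, $\pi/\sqrt6$-Lipschitz images of a standard Gaussian (Theorem~\ref{thm:limits}).

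The argument has three steps. A Gumbel variable is a convex function of a Gaussian, so $V$ is a convex function of a Gaussian vector. For any such function we bound the distance to a Gaussian by the third cumulant alone. We then write this cumulant as an expression that is \emph{linear} in the Hessian. In an attractive model the relevant entries of the Hessian have one sign, and their sum is the derivative in $t$ of a bounded quantity. Integration over $t$ therefore takes the place of a mixing assumption.

\section{Problem statement}

\paragraph{Notation:} We write $\xi$ for a standard Gaussian variable, $\Phi$ for its distribution function, and $g$ for a standard Gaussian vector. A prime on a random variable marks an independent copy. For a nonconstant random variable $X$, let
\[
\kappa(X)=\E(X-\E X)^3,\qquad \sk(X)=\frac{\kappa(X)}{(\Var X)^{3/2}},\qquad
\dist(X)=d_{\mathrm{TV}}\Big(\frac{X-\E X}{\sqrt{\Var X}},\,\xi\Big).
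\]
The constants $c,C>0$ may change from line to line. Unless stated otherwise they depend only on the number of labels $q$.

\subsection{The perturbed MAP value}

Let $\cX=\cX_1\times\dots\times\cX_n$ be a product of finite label sets, and let $\theta:\cX\to[-\infty,\infty)$ be a potential that is not identically $-\infty$. There is one perturbation $\gamma_a=\gamma_i(\ell)$ for each of the $m=\sum_i|\cX_i|$ pairs $a=(i,\ell)$. The perturbations are independent and have the Gumbel distribution function $G(y)=\exp(-e^{-(y+c_0)})$, where $c_0$ is Euler's constant. Their mean is $0$ and their variance is $\pi^2/6$. We study
\begin{equation}\label{eq:V}
V=\max_{\x\in\cX}\Big\{\theta(\x)+\sum_{i=1}^n\gamma_i(x_i)\Big\}.
\end{equation}
The Gumbel law is max-stable: for fixed numbers $b_\ell$, the variable $\max_\ell\{b_\ell+\gamma_i(\ell)\}-\log\sum_\ell e^{b_\ell}$ again has law $G$.

It is convenient to work with the smooth version
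\[
V^{\beta}=\frac1\beta\log\sum_{\x\in\cX}\exp\Big(\beta\theta(\x)+\beta\sum_i\gamma_i(x_i)\Big),\qquad 0<\beta<\infty,
\]
and to put $V^\infty=V$. Let $\avg{\cdot}$ denote the average over $\x$ with weights proportional to the terms of this sum. As $\beta\to\infty$, we have $V^\beta\to V$ uniformly. The maximizer $\hat\x$ in \eqref{eq:V} is almost surely unique, so $\avg{f}\to f(\hat\x)$, and this defines $\avg{f}$ at $\beta=\infty$.

\subsection{Attractive models and uniform fields}

A potential on $\{0,\dots,q-1\}^n$ is \emph{attractive}, or supermodular, if
\[
\theta(\x\vee\y)+\theta(\x\wedge\y)\ge\theta(\x)+\theta(\y)\qquad\text{for all }\x,\y.
\]
This class contains ferromagnetic pairwise models on any graph with any local fields. It also allows higher order terms and hard constraints. Adding unary terms preserves attractiveness. The FKG inequality \cite{FKG} states that any two nondecreasing functions of $\x$ then have nonnegative covariance under $\avg{\cdot}$. In particular, for finite $\beta$,
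\[
K_{ij}=\beta\big(\avg{x_ix_j}-\avg{x_i}\avg{x_j}\big)\ge0 .
\]
Let $S(\x)=\sum_i x_i$, and let $V_t$ and $K_{ij}(t)$ refer to the potential $\theta+tS$. Since $\frac{d}{dt}\avg{x_i}=\sum_jK_{ij}(t)$, every realization of the perturbations satisfies
\begin{equation}\label{eq:sumrule}
\int_\R\sum_{j=1}^nK_{ij}(t)\,dt\le q-1\qquad\text{for each }i.
\end{equation}
We measure the fluctuations of the solution by
\[
\rho=\frac1n\sqrt{\Var\avg{S}} .
\]
For binary labels and $\beta=\infty$, this is the standard deviation of the fraction of ones in $\hat\x$.

\subsection{Normal approximation}

We use three classical facts about Gaussian vectors. The first is a consequence of Ehrhard's inequality for convex sets, applied to sublevel sets.

\begin{theorem}[Ehrhard \cite{Ehrhard}]\label{thm:ehrhard}
If $F:\R^m\to\R$ is convex, then $\varphi(z)=\inf\{y:\prob(F(g)\le y)\ge\Phi(z)\}$ is convex and nondecreasing, and $\varphi(\xi)$ has the law of $F(g)$.
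\end{theorem}

The second is the covariance identity. If $f_1$ and $f_2$ are locally Lipschitz, and they and their gradients are square integrable, then
\begin{equation}\label{eq:cov}
\Cov\big(f_1(g),f_2(g)\big)=\int_0^1\E\Big[\nabla f_1\big(sg+\sqrt{1-s^2}\,g'\big)\cdot\nabla f_2(g)\Big]\,ds .
\end{equation}
The third is Stein's bound. If $X$ has mean $0$ and variance $1$, and a random variable $\tau$ satisfies $\E[X\psi(X)]=\E[\tau\psi'(X)]$ for all $C^1$ functions $\psi$ with bounded derivative, then
\begin{equation}\label{eq:stein}
\dist(X)\le2\,\E|\tau-1| .
\end{equation}
See \cite{C09,NP} for \eqref{eq:cov} and \eqref{eq:stein}.

The customary next step bounds $\Var\tau$ by a Poincar\'e inequality. This squares the Hessian, while \eqref{eq:sumrule} controls only its first power. Section~\ref{sec:third} gives a replacement.

\subsection{Related work}

The concentration bounds of \cite{OHSJ} are developed further in \cite{HOSMJ}. Balog et al.\ \cite{BTGW} use exponential moments of $V$ to bound the partition function, and they observed in experiments that $\Var V\le n\pi^2/6$.

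In statistical physics, $-V$ is a ground state energy in a random field. Wehr and Aizenman \cite{WA} found the order of its variance on lattices. The closest earlier result is due to Chatterjee \cite{C19}, who proved a central limit theorem for the random field Ising model on $\mathbb Z^d$ with plus or minus boundary conditions, in every dimension and at every temperature. His theorem allows a wider class of field distributions than the two considered here. Ours needs no lattice, translation invariance or bound on the couplings, and it gives the optimal rate and a converse. Other recent central limit theorems for spin systems and optimization problems rely on spatial mixing \cite{BYY} or on approximation by sums over blocks \cite{Su}.

Several ideas in the proofs have a history. That a convex transformation increases skewness is due to van Zwet \cite{vZ}. Paouris and Valettas \cite{PV} used Ehrhard's inequality to bound lower tails in terms of the variance, and they transferred it to monotone convex functions of exponential variables. We make the same transfer for Gumbel variables. Chen \cite{Chen} proved a related convexity property of moment generating functions. Theorem~\ref{thm:third} is an analogue, for convex functions, of the fourth moment theorem on Wiener chaos, and Theorem~\ref{thm:identity} is a relative of the Malliavin cumulant formulas; see \cite{NP} for both. The use of the FKG inequality to control covariances by a susceptibility goes back to Newman \cite{Newman} and appears for random fields in \cite{C15}. Averaging over a field to avoid first order transitions is a standard device.

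\section{Gaussian fluctuations}

We begin with two results on convex functions of Gaussian vectors. We then apply them to Gumbel perturbations, first for arbitrary potentials and then for attractive ones.

\subsection{A third moment theorem for convex functions}\label{sec:third}

\begin{theorem}\label{thm:third}
Let $F:\R^m\to\R$ be convex and nonconstant, and suppose that $X=F(g)$ has moments of all orders. Then
\[
\dist(X)\le132\,\sk(X).
\]
Suppose also that $\E e^{2\lambda_1|X|}<\infty$, and let $\Lambda(\lambda)=\log\E e^{\lambda(X-\E X)}$. Then $v(\lambda)=\Lambda'(\lambda)/\lambda$, with $v(0)=\Var X$, is nondecreasing on $[-\lambda_1,\lambda_1]$.
\end{theorem}

\begin{proof}
Normalize so that $\E X=0$ and $\E X^2=1$, and put $\kappa=\E X^3$. By Theorem~\ref{thm:ehrhard} we may take $X=\varphi(\xi)$. The right derivative of $\varphi$ satisfies $0\le\varphi'(z)\le\varphi(z+1)-\varphi(z)$, so $\varphi'(\xi)$ has all moments. Define
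\[
\tau(z)=\varphi'(z)\int_0^1\E\,\varphi'\big(sz+\sqrt{1-s^2}\,\xi'\big)\,ds .
\]
Both factors are nonnegative and nondecreasing in $z$, so $\tau$ is nondecreasing. By \eqref{eq:cov},
\begin{equation}\label{eq:kernel}
\E[X\psi(X)]=\E[\tau(\xi)\psi'(X)].
\end{equation}
Put $u=\tau(\xi)-1$. The choices $\psi(y)=y$ and $\psi(y)=y^2$ give $\E u=0$ and $\kappa=2\E[Xu]$.

Both $X$ and $u$ are centered nondecreasing functions of $\xi$. Let them change sign at $z_0$ and $z_1$, respectively. Suppose that $z_0\le z_1$; in the other case exchange their roles. The product $(X-X')(u-u')$ is always nonnegative. On the event $\{\xi>z_1,\ \xi'<z_0\}$ it is at least $-X'u$. Hence
\[
\E[Xu]=\E\big[(X-X')(u-u');\ \xi>\xi'\big]\ge\E X_-\,\E u_+=\tfrac14\,\E|X|\,\E|u| .
\]
Thus $\kappa\ge0$, and \eqref{eq:stein} gives $\dist(X)\le4\kappa/\E|X|$.

It remains to bound $\E|X|$ from below. The median $\varphi(0)$ is at least $-1$. Convexity and monotonicity give $|\varphi(z)-\varphi(y)|\ge\varphi'(0)|z_+-y_+|$, so $1\ge\varphi'(0)^2\Var\xi_+\ge\varphi'(0)^2/4$. It follows that $X_-\le1+2\xi_-$ and $\E X_-^3\le16$. Therefore $\E|X|^3\le\kappa+32$. By Cauchy--Schwarz, $\E|X|\ge1/\E|X|^3$, so $\dist(X)\le4\kappa(\kappa+32)$. This proves the first claim for $\kappa\le1$, and for $\kappa>1$ it is trivial.

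Finally, \eqref{eq:kernel} gives $v(\lambda)=\E[\tau(\xi)e^{\lambda\varphi(\xi)}]/\E e^{\lambda\varphi(\xi)}$. The law of $\xi$ tilted by $e^{\lambda\varphi}$ increases stochastically with $\lambda$, and $\tau$ is nondecreasing. This proves the second claim.
\end{proof}

To compute the third cumulant, write $g=B_1$, where $B$ is a Brownian motion in $\R^m$ with filtration $(\cF_s)$.

\begin{theorem}\label{thm:identity}
Let $F$ be $C^2$, with first and second derivatives of polynomial growth, and put $U=\int_0^1\E[\nabla F(B_1)\mid\cF_s]\,ds$. Then
\begin{equation}\label{eq:identity}
\kappa(F(g))=3\,\E\big[U^\top\nabla^2F(B_1)\,U\big].
\end{equation}
If $F$ is also convex, then $\kappa(F(g))\ge\frac14\tr\big[(\E\nabla^2F(g))^3\big]$.
\end{theorem}

\begin{proof}
Let $N_s$, $D_s$ and $H_s$ be the conditional expectations given $\cF_s$ of $F(B_1)-\E F(B_1)$, $\nabla F(B_1)$ and $\nabla^2F(B_1)$. Then $dN_s=D_s\cdot dB_s$, and It\^o's formula gives
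\[
\E N_1^3=3\int_0^1\E\big[N_s\|D_s\|^2\big]\,ds .
\]
The variable $\|D_s\|^2$ is a function of $B_s$ with gradient $2H_sD_s$. Its martingale representation therefore has integrand $\E[2H_sD_s\mid\cF_r]$ at time $r<s$. By the It\^o isometry,
\[
\E\big[N_s\|D_s\|^2\big]=2\int_0^s\E[D_r^\top H_sD_s]\,dr=2\int_0^s\E[D_r^\top H_1D_s]\,dr .
\]
The last step uses that $D_r$ and $D_s$ are $\cF_s$-measurable. The final integrand is symmetric in $r$ and $s$, and \eqref{eq:identity} follows.

Now let $F$ be convex, and let $b=\int_0^1(1-2s)\,dB_s$. This Gaussian vector has covariance $I/3$, and its covariance with $B_s$ is $s(1-s)I$. In particular it is independent of $B_1$. Gaussian integration by parts gives
\[
\E[D_s^\top H_1H_0b]=s(1-s)\,\E\tr(H_sH_1H_0)=s(1-s)\,\E\tr(H_s^2H_0)\ge s(1-s)\tr H_0^3 ,
\]
since $\E H_s^2\succeq H_0^2$ and $H_0\succeq0$. Integrating, we get $\E[U^\top H_1H_0b]\ge\frac16\tr H_0^3$. By independence, $\E[(H_0b)^\top H_1H_0b]=\frac13\tr H_0^3$. As $H_1\succeq0$, the Cauchy--Schwarz inequality and \eqref{eq:identity} yield
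\[
\big(\tfrac16\tr H_0^3\big)^2\le\tfrac13\kappa(F(g))\cdot\tfrac13\tr H_0^3 .\qedhere
\]
\end{proof}

\subsection{Limit laws for the Gumbel distribution}

We realize the perturbations as $\gamma_a=T(g_a)$, where $T=G^{-1}\circ\Phi$.

\begin{lemma}\label{lem:T}
The function $T$ is smooth and convex, and $0<T'(z)\le C_1(1+|z|)$ for an absolute constant $C_1$. The functions $T''$ and $1/T'$ have polynomial growth.
\end{lemma}

\begin{proof}
The maximum of $N$ independent Gaussians converges in law to $G$ after an affine normalization. Hence $T$ is a pointwise limit of functions that are convex by Theorem~\ref{thm:ehrhard}. Put $r=\Phi'/\Phi$. From $T=-\log(-\log\Phi)-c_0$ we get $T'=r/(-\log\Phi)$ and $T''=T'(T'-z-r)$. The Gaussian tail estimate gives $T'(z)\sim z$ as $z\to\infty$, $T'(z)\sim2/|z|$ as $z\to-\infty$, and $r(z)=O(1+|z|)$.
\end{proof}

The conclusions of the lemma also hold for $T(z)=\sqrt2\,z$. We refer to that case as \emph{Gaussian perturbations}.

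In both cases $V^\beta$ is convex and nondecreasing in the $\gamma_a$. Hence $V^\beta=F(g)$ with $F$ convex. For finite $\beta$, let $p_{i\ell}=\avg{1\{x_i=\ell\}}$. Then $\partial_aF=T'(g_a)p_a$, and
\begin{equation}\label{eq:hess}
u^\top\nabla^2F\,u=\beta\big(\avg{Y_u^2}-\avg{Y_u}^2\big)+\sum_aT''(g_a)p_au_a^2,
\qquad Y_u(\x)=\sum_iT'(g_{i,x_i})\,u_{i,x_i}.
\end{equation}

\begin{corollary}\label{cor:general}
For any potential, any $\beta\in(0,\infty]$, and Gumbel or Gaussian perturbations, $\dist(V^\beta)\le132\,\sk(V^\beta)$. If every variable has at most $q$ labels, then also
\[
\Var V^\beta\ge cn,\qquad \E|V^\beta-\E V^\beta|^6\le Cn^3,\qquad \sk(V^\beta)\le C\sqrt{\dist(V^\beta)} .
\]
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:third}. For the two moment bounds we may take $\beta$ finite. Both $T'(g_a)$ and $p_a$ are nondecreasing in $g_a$, so $\E[g_aF]=\E[T'(g_a)p_a]\ge\E T'(\xi)\,\E p_a$. Since $\sum_\ell p_{i\ell}=1$, Bessel's inequality gives $\Var F\ge(\E T'(\xi))^2n/q$. The Maurey--Pisier inequality \cite{Pisier} gives $\E|F-\E F|^6\le C\,\E\|\nabla F\|^6\le Cn^3$. Thus the standardized value $X$ has bounded sixth moment. Couple $X$ with $\xi$ so that they differ with probability $\dist(X)$, and apply Cauchy--Schwarz to $\E[X^3-\xi^3]$.
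\end{proof}

We can now list all limit laws. The label sets in the next theorem may grow with $n$.

\begin{theorem}\label{thm:limits}
Let the perturbations be Gumbel and let $\beta=\infty$. A probability law is the weak limit of $(V-\E V)/\sqrt n$ along some sequence of models with $n\to\infty$ if and only if it is the law of $\varphi(\xi)$, where $\varphi$ is convex, nondecreasing and $\pi/\sqrt6$-Lipschitz, and $\E\varphi(\xi)=0$.
\end{theorem}

\begin{proof}
Write $\gamma_i$ for the vector of perturbations of variable $i$, and let $\Delta_i=V-\E[V\mid\gamma_j,\ j\ne i]$. By max-stability, the conditional law of $\Delta_i$ given $(\gamma_j)_{j\ne i}$ is $G$. The Doob martingale of $V$ has increments $\E[\Delta_i\mid\gamma_1,\dots,\gamma_i]$. Jensen's inequality therefore gives
\begin{equation}\label{eq:sumgumbel}
\Var V\le n\pi^2/6,\qquad \E e^{\lambda(V-\E V)}\le\big(\E e^{\lambda\gamma_a}\big)^n .
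\end{equation}

Suppose that $(V-\E V)/\sqrt n$ converges in law. By Theorem~\ref{thm:ehrhard} it has the law of $\varphi_n(\xi)$, with $\varphi_n$ convex and nondecreasing. The quantiles converge on a dense set, so $\varphi_n$ converges everywhere to a convex nondecreasing $\varphi$. By \eqref{eq:sumgumbel}, $\E\varphi(\xi)=0$ and $\E e^{\lambda\varphi(\xi)}\le e^{\lambda^2\pi^2/12}$ for all $\lambda>0$. If $sz+b$ is a supporting line of $\varphi$, then $\lambda^2s^2/2+\lambda b\le\lambda^2\pi^2/12$. Letting $\lambda\to\infty$ shows that $s\le\pi/\sqrt6$.

For the converse, put $\alpha=\pi/\sqrt6$. The set of limit laws is weakly closed. It therefore suffices to treat, up to centering, the functions $\varphi(z)=\alpha\max_{j\le J}(s_jz+b_j)$ with $0\le s_j<1$. Fix $N$. Define configurations $\x^{jk}$, for $j\le J$ and $k\le N$, which have label $0$ on a set $A_{jk}$ and a private label $(j,k)$ elsewhere. Choose the sets so that $|A_{jk}|/n\to s_j$, and $|A_{jk}\cap A_{j'k'}|/n\to s_js_{j'}$ for distinct pairs. Independent random sets have this property. By the multivariate central limit theorem,
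\[
\Big(\frac1{\alpha\sqrt n}\sum_i\gamma_i(x^{jk}_i)\Big)_{j,k}\Longrightarrow\Big(s_j\xi+\sqrt{1-s_j^2}\;\xi_{jk}\Big)_{j,k},
\]
where $\xi$ and the $\xi_{jk}$ are independent standard Gaussians. Set
\[
\theta(\x^{jk})=\alpha\sqrt n\,\Big(b_j-\sqrt{2(1-s_j^2)\log N}\Big),
\]
and $\theta=-\infty$ elsewhere. Since $\max_k\xi_{jk}-\sqrt{2\log N}\to0$ in probability, $V/\sqrt n$ converges in law to $\varphi(\xi)$ when $n\to\infty$ and then $N\to\infty$. The means converge as well, by the variance bound in \eqref{eq:sumgumbel}.
\end{proof}

\subsection{The central limit theorem for attractive models}\label{sec:attr}

In this section $\theta$ is attractive, the perturbations are Gumbel or Gaussian, and $V$ stands for $V^\beta$ with any $\beta\in(0,\infty]$. The constants do not depend on $n$, $\theta$ or $\beta$.

\begin{theorem}\label{thm:main}
Every attractive model satisfies
\begin{equation}\label{eq:main}
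\int_\R\big(\sqrt n\,\dist(V_t)-C\big)_+\,dt\le C .
\end{equation}
In particular, for $0<\eta\le1$, we have $\dist(V_t)\le2C/(\eta\sqrt n)$ for all $t$ outside a set of Lebesgue measure at most $\eta$. Moreover, with no exceptional set,
\begin{equation}\label{eq:pointwise}
\dist(V)\le C\big(\rho+n^{-1/2}\big).
\end{equation}
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:general} it suffices to prove both bounds with $\sk$ in place of $\dist$. Those bounds pass to the limit $\beta\to\infty$, the first by Fatou's lemma, so let $\beta$ be finite.

We apply \eqref{eq:identity}. Since $0\le p_a\le1$,
\[
0\le U_a\le R_a,\qquad\text{where }R_a=\int_0^1\E[T'(g_a)\mid\cF_s]\,ds .
\]
Put $W_i=\max_\ell T'(g_{i\ell})R_{i\ell}$. These variables have bounded moments and do not depend on the potential. The $i$th summand of $Y_U$ in \eqref{eq:hess} takes values in $[0,W_i]$. Hence both functions $\sum_iW_ix_i\pm Y_U(\x)$ are nondecreasing in $\x$. Their covariance under $\avg{\cdot}$ is nonnegative by the FKG inequality, which gives the first step in
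\[
\beta\big(\avg{Y_U^2}-\avg{Y_U}^2\big)\le\sum_{i,j}W_iW_jK_{ij}\le\sum_iW_i^2\sum_jK_{ij}.
\]
The second step uses $K_{ij}=K_{ji}\ge0$ and $2W_iW_j\le W_i^2+W_j^2$. The last term of \eqref{eq:hess} has expectation at most $\sum_a\E[T''(g_a)R_a^2]\le Cn$. Therefore
\begin{equation}\label{eq:key}
\kappa(V)\le Cn+3\sum_i\E\Big[W_i^2\sum_jK_{ij}\Big].
\end{equation}
Apply \eqref{eq:key} to $\theta+tS$. By \eqref{eq:sumrule}, the integral of its last term over $t$ is at most $3(q-1)\sum_i\E W_i^2\le Cn$. Since $\Var V_t\ge cn$, this proves \eqref{eq:main}.

For \eqref{eq:pointwise}, let $g_i=(g_{i\ell})_\ell$. By Lemma~\ref{lem:T}, $R_a\le C(1+\int_0^1|B_{s,a}|\,ds)$. It follows that $\E[W_i^2\mid g]\le\omega(g_i)$, where $\omega(g_i)=C(1+\|g_i\|^2)^2$. The $K_{ij}$ are nonnegative functions of $g$, so we may replace $W_i^2$ by $\omega(g_i)$ in \eqref{eq:key}. Next,
\[
\sum_jK_{ij}=\sum_\ell\ell\,\frac{\partial\avg S}{\partial\gamma_i(\ell)}=\sum_\ell\frac{\ell}{T'(g_{i\ell})}\,\frac{\partial\avg S}{\partial g_{i\ell}} .
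\]
Gaussian integration by parts gives $\E[\omega(g_i)\sum_jK_{ij}]=\E[\zeta_i\avg S]$, where
\[
\zeta_i=\sum_\ell\ell\,\Big(g_{i\ell}-\frac{\partial}{\partial g_{i\ell}}\Big)\frac{\omega(g_i)}{T'(g_{i\ell})} .
\]
The $\zeta_i$ are independent and centered, and their variance is bounded by Lemma~\ref{lem:T}. Thus $\kappa(V)\le Cn+3\Cov(\sum_i\zeta_i,\avg S)\le Cn+Cn^{3/2}\rho$.
\end{proof}

For binary labels, the sufficient condition $\rho\to0$ is also necessary.

\begin{theorem}\label{thm:converse}
If $q=2$, then $\sk(V)\ge c\rho^{12}$. Consequently, along any sequence of binary attractive models with $n\to\infty$, the variable $(V-\E V)/\sqrt{\Var V}$ converges in law to $\xi$ if and only if $\rho\to0$.
\end{theorem}

\begin{proof}
The second claim follows from the first, from \eqref{eq:pointwise}, and from the moment bounds in Corollary~\ref{cor:general}. For the first we may take $\beta$ finite. The weights in $\avg{\cdot}$ depend only on the differences $h_i=\gamma_i(1)-\gamma_i(0)$. Define
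\[
\Psi(h)=V-\sum_i\gamma_i(0),\qquad \hat S(h)=\avg S=\sum_i\partial_i\Psi,\qquad k(h)=\sum_{i,j}K_{ij}=\sum_i\partial_i\hat S,
\]
and let $\chi(t)=\E\,k(h+t\one)$. We compare both $\kappa(V)$ and $\rho$ with $\chi(0)$.

Take $u_{i1}=1$ and $u_{i0}=-1$ in \eqref{eq:hess}. This gives $u^\top\nabla^2F\,u\ge\sum_{i,j}K_{ij}w_iw_j$, where $w_i=T'(g_{i0})+T'(g_{i1})$. We claim that $\E[w_i\mid h]\ge c$. This is clear for Gaussian perturbations. In the Gumbel case the variables $E_\ell=-\log\Phi(g_{i\ell})$ are independent standard exponentials, and $h_i=\log(E_0/E_1)$ is independent of $E_0+E_1$. On the event $E_0+E_1\le\log2$ both $g_{i\ell}$ are nonnegative, so $w_i\ge2T'(0)$. This proves the claim. The $w_i$ are independent given $h$, so $u^\top\E[\nabla^2F]u\ge c\chi(0)$. Since $\|u\|^2=2n$, Theorem~\ref{thm:identity} gives
\begin{equation}\label{eq:lower1}
\kappa(V)\ge c\,\big(\chi(0)/n\big)^3 .
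\end{equation}

Now let $\epsilon=n^{-1/2}$, and put
\[
A(h)=\frac{\Psi(h+\epsilon\one)-\Psi(h)}{\epsilon},\qquad \Delta(h)=\hat S(h+\epsilon\one)-\hat S(h).
\]
By convexity, $0\le A-\hat S\le\Delta\le n$. The numbers $\epsilon\,\partial_iA$ lie in $[0,1]$, because $K_{ij}\ge0$, and they sum to $\Delta$. Hence $\|\nabla A\|^2\le n\Delta$. The Gumbel law satisfies the Poincar\'e inequality $\Var f\le4\E(f')^2$ \cite[Corollary~1]{OHSJ}, as does the Gaussian law of variance $2$, and this inequality tensorizes. It follows that
\begin{equation}\label{eq:lower2}
n^2\rho^2\le2\Var A+2\,\E\Delta^2\le Cn\,\E\Delta=Cn\int_0^\epsilon\chi(t)\,dt .
\end{equation}

It remains to compare $\chi(t)$ with $\chi(0)$ for $0\le t\le\epsilon$. Let $f$ be the density of $h_i$, and write $f(y-t)^2/f(y)=z_tf_t(y)$, where $f_t$ is a probability density. Then $z_t\le1+Ct^2$, and the Fisher information of $f_t$ is at most $C$. For Gaussian perturbations this is a direct computation. In the Gumbel case $f$ is logistic, and both facts follow from $|(\log f)'|\le1$. Cauchy--Schwarz and integration by parts give
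\[
\chi(t)^2\le\chi(0)\,z_t^n\,\E_{f_t}[k]=\chi(0)\,z_t^n\,\E_{f_t}\Big[-\hat S\sum_i(\log f_t)'(h_i)\Big]\le C\chi(0)\,n^{3/2}.
\]
Here $\E_{f_t}$ refers to independent $h_i$ with density $f_t$, under which the terms $(\log f_t)'(h_i)$ are centered. Together with \eqref{eq:lower2}, this yields $\chi(0)\ge c\rho^4n^{3/2}$. Now use \eqref{eq:lower1} and $\Var V\le Cn$.
\end{proof}

Total variation says little about rare events. The next result shows that the Gaussian description extends far into the tails. Let $\sigma_t^2=\Var V_t$ and $\Lambda_t(\lambda)=\log\E e^{\lambda(V_t-\E V_t)}$.

\begin{theorem}\label{thm:mgf}
Let $0<\lambda_0\le1/(4C_1)$ and $0<\eta\le1$. For all $t$ outside a set of measure at most $\eta$,
\[
\Big|\Lambda_t(\lambda)-\frac{\lambda^2\sigma_t^2}{2}\Big|\le\frac{C\lambda_0}{\eta}\cdot\frac{\lambda^2\sigma_t^2}{2}\qquad\text{for all }|\lambda|\le\lambda_0 .
\]
\end{theorem}

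\begin{proof}
Lemma~\ref{lem:T} gives $\E e^{2\lambda_0|V_t|}<\infty$. Let $v_t(\lambda)=\Lambda_t'(\lambda)/\lambda$. We will show that, for $0<|\lambda|\le\lambda_0$,
\begin{equation}\label{eq:vbound}
\int_\R\big(|v_t(\lambda)-\sigma_t^2|-C|\lambda|n\big)_+\,dt\le C|\lambda|n .
\end{equation}
Markov's inequality then gives $|v_t(\pm\lambda_0)-\sigma_t^2|\le C\lambda_0\sigma_t^2/\eta$ outside a set of measure $\eta$. The monotonicity in Theorem~\ref{thm:third} extends this bound to $|\lambda|\le\lambda_0$, and integrating $\lambda v_t(\lambda)$ proves the theorem.

By Fatou's lemma we may take $\beta$ finite in \eqref{eq:vbound}. Write $V_t=F(g)$. For $y\in\R^m$ let $\tilde y=sy+\sqrt{1-s^2}\,g'$, where $s$ is uniform on $[0,1]$ and $s,g'$ are independent of everything else. Define
\[
\Gamma(y)=\nabla F(y)\cdot\nabla F(\tilde y)=\sum_aT'(y_a)T'(\tilde y_a)\,p_a(y)\,p_a(\tilde y).
\]
By \eqref{eq:cov}, $\sigma_t^2$ is the mean of $\Gamma$ under the standard Gaussian law, and $v_t(\lambda)$ is its mean under that law tilted by $e^{\lambda F}$.

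We couple the two laws through the diffusions
\[
dY=-Y\,du+\sqrt2\,dB,\qquad dX=\big(-X+\lambda\nabla F(X)\big)\,du+\sqrt2\,dB,
\]
started from the same standard Gaussian point. The process $Y$ is stationary. The drift of $X$ is smooth and dissipative, so the law of $X(u)$ converges to the tilted law as $u\to\infty$. Since $|\partial_aF(X)|\le C_1(1+|X_a|)$, Gr\"onwall's inequality gives
\[
|X_a(u)-Y_a(u)|\le C_1|\lambda|\int_0^ue^{-(u-r)/2}\big(1+|Y_a(r)|\big)\,dr .
\]
Thus the moments of $X(u)$ stay bounded, and $\E\Gamma(X(u))\to v_t(\lambda)$. By Fatou's lemma again, it suffices to prove \eqref{eq:vbound} with $\E\Gamma(X(u))$ in place of $v_t(\lambda)$, uniformly in $u$.

Fix $u$. The last display and Lemma~\ref{lem:T} provide random variables $Q_i\ge1$, with $\E Q_i^3\le C$, that do not depend on $t$ and have two properties for each $a=(i,\ell)$. First, $T'\le Q_i$ at the four points $X_a,Y_a,\tilde X_a,\tilde Y_a$. Second, each of $T$ and $T'$ changes by at most $|\lambda|Q_i$ between $X_a$ and $Y_a$, and between $\tilde X_a$ and $\tilde Y_a$. Hence
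\begin{equation}\label{eq:Gamma}
|\Gamma(X)-\Gamma(Y)|\le\sum_{i,\ell}Q_i^2\Big(2|\lambda|+|p_{i\ell}(X)-p_{i\ell}(Y)|+|p_{i\ell}(\tilde X)-p_{i\ell}(\tilde Y)|\Big).
\end{equation}
The terms containing $2|\lambda|$ have total mean at most $C|\lambda|n$.

For the next terms, let $\avg{\cdot}_r$ and $K_{ij}(r,t)$ refer to the potential $\theta+tS+r\sum_jQ_jx_j$ with perturbations $T(Y_a)$. Both functions
\[
\x\mapsto\sum_j\Big(2|\lambda|Q_jx_j\pm\big(T(X_{j,x_j})-T(Y_{j,x_j})\big)\Big)
\]
are nondecreasing. By the FKG inequality, the distributions of $\x$ at $X$ and at $Y$ therefore lie stochastically between $\avg{\cdot}_{-2|\lambda|}$ and $\avg{\cdot}_{2|\lambda|}$. Writing $1\{x_i=\ell\}=1\{x_i\ge\ell\}-1\{x_i\ge\ell+1\}$, we obtain
\[
\sum_\ell|p_{i\ell}(X)-p_{i\ell}(Y)|\le2\big(\avg{x_i}_{2|\lambda|}-\avg{x_i}_{-2|\lambda|}\big)=2\int_{-2|\lambda|}^{2|\lambda|}\sum_jK_{ij}(r,t)Q_j\,dr .
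\]
Since $3Q_i^2Q_j\le2Q_i^3+Q_j^3$, we have $\sum_{i,j}Q_i^2Q_jK_{ij}\le\sum_iQ_i^3\sum_jK_{ij}$. By \eqref{eq:sumrule}, the integral over $t$ of these terms of \eqref{eq:Gamma} is at most $8|\lambda|(q-1)\sum_iQ_i^3$. The terms with $\tilde X$ and $\tilde Y$ obey the same bound. Taking expectations proves \eqref{eq:vbound}.
\end{proof}

\subsection{Application to estimating the expected MAP value}

Let $\bar V$ be the mean of $M$ independent copies of $V_t$, each of which costs one MAP call.

\begin{corollary}\label{cor:estimate}
Let $\theta$ be attractive, $0<\eta\le1$ and $0<\epsilon\le cn$. The following hold for all $t$ outside a set of measure at most $\eta$.
\begin{enumerate}
\item For every $M\ge2$, Student's confidence interval of nominal level $1-\delta$ contains $\E V_t$ with a probability that is within $CM/(\eta\sqrt n)$ of $1-\delta$.
\item For every $M\ge1$,
\[
\prob\big(|\bar V-\E V_t|\ge\epsilon\big)\le2\exp\Big(-\Big(1-\frac{C\epsilon}{\eta n}\Big)\frac{M\epsilon^2}{2\sigma_t^2}\Big).
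\]
\end{enumerate}
\end{corollary}

\begin{proof}
The $M$ copies are within $M\dist(V_t)$ of a Gaussian sample in total variation, so the first claim follows from Theorem~\ref{thm:main}. The second is Chernoff's bound at $\lambda=\pm\epsilon/\sigma_t^2$, combined with Theorem~\ref{thm:mgf} for $\lambda_0=C\epsilon/n$. Use $\eta/2$ in each theorem.
\end{proof}

For $\epsilon=o(\eta n)$, it follows that $M\ge(2+o(1))\,\sigma_t^2\epsilon^{-2}\log(2/\delta)$ calls give accuracy $\epsilon$ with probability $1-\delta$. This is the Chernoff bound of an exactly Gaussian sample. The corresponding coefficient in \cite{OHSJ} is $20n$, whereas $2\sigma_t^2\le\pi^2n/3$ by \eqref{eq:sumgumbel}.

\section{Examples}

Three binary models with Gumbel perturbations and $\beta=\infty$ show that Theorem~\ref{thm:main} cannot be improved.

If $\theta=0$, then $V_t-\E V_t$ is a sum of $n$ independent Gumbel variables for every $t$. Let $X$ be its standardized version. Expanding the characteristic function gives $|\E\sin X|\ge c/\sqrt n$ for large $n$, because the Gumbel law is skewed. Hence $\dist(V_t)\ge c/\sqrt n$ for every $t$, and the rate is optimal.

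If $\theta=0$ on the two constant configurations and $\theta=-\infty$ elsewhere, then $\rho\ge c$ whenever $|t|\le n^{-1/2}$. By Theorem~\ref{thm:converse} and Corollary~\ref{cor:general}, $\dist(V_t)\ge c$ on this interval. The exceptional set is therefore needed, and the integral in \eqref{eq:main} can be of order one.

If $\theta=0$ on two complementary configurations with $n/2$ ones each and $\theta=-\infty$ elsewhere, then the model is not attractive, and the field only shifts $V$. For every $t$ the limit is the maximum of two independent Gaussians. Attractiveness is therefore needed as well.

We finish with the random field Ising model. Fix $d\ge2$, $J\ge0$ and $\beta\in(0,\infty]$. On the box $\{1,\dots,L\}^d$, with $n=L^d$ spins $s_i=\pm1$, consider the free energy
\[
A_t=\frac1\beta\log\sum_{s}\exp\Big(\beta J\sum_{i\sim j}s_is_j+\beta\sum_i(t+g_i)s_i\Big),
\]
read as a maximum when $\beta=\infty$. The first inner sum runs over the lattice edges that meet the box. A boundary condition assigns to the outside spins any values in $\{-1,0,1\}$ that do not depend on $g$. The constants may now depend on $d$, $J$, $\beta$ and a bounded interval $I$ that contains $t$.

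\begin{corollary}
For every boundary condition, $\int_I\dist(A_t)\,dt\le CL^{-d/2}$. For all $t$ outside a countable set, $\dist(A_t)\to0$ as $L\to\infty$, uniformly over boundary conditions. For almost every $t$ this uniform convergence holds at rate $O(L^{-1/2})$.
\end{corollary}

\begin{proof}
With $s_i=2x_i-1$, Gaussian perturbations can be written as $\gamma_i(x_i)=g_i'+g_is_i$. Thus $A_t$ differs from the value $V_{2t}$ of an attractive model by an independent Gaussian variable, and the two have the same third cumulant.

We have $\avg{s_i}=\tanh\beta(g_i+t+u_i)$, read as a sign when $\beta=\infty$, where $u_i$ does not depend on $g_i$ and $|u_i|\le2dJ$. Hence $\E[(g_i^2-1)A_t]=\E[g_i\avg{s_i}]\ge c$, and Bessel's inequality gives $\Var A_t\ge cn$. As $A_t$ is convex in $g$, Theorem~\ref{thm:third} gives $\dist(A_t)\le C\sk(V_{2t})$. The skewness bounds in the proof of Theorem~\ref{thm:main} now yield the first claim, and also $\dist(A_t)\le C(\rho+n^{-1/2})$.

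Cutting a large box into boxes of side $L$ shows that $|\E A_t/n-f(t)|\le C/L$ for a convex function $f$ that does not depend on the boundary condition. Also $\Var A_t\le n$, so $A_t/n$ is within $C/L$ of $f(t)$ in $L^2$. The magnetization $\sum_i\avg{s_i}$ lies between the left and right difference quotients of the convex function $t\mapsto A_t$. Therefore, for every $r>0$,
\[
\rho\le\frac{f(t+r)-2f(t)+f(t-r)}{r}+\frac{C}{Lr}.
\]
The first term tends to zero with $r$ wherever $f$ is differentiable, which is outside a countable set. It is $O(r)$ for almost every $t$, and there we take $r=L^{-1/2}$.
\end{proof}

\section{Conclusion}

Strong couplings can make a Gibbs distribution hard to sample, but in attractive models they rarely change the shape of the fluctuations of the perturbed MAP value. For most uniform fields this value is Gaussian at the same rate as a sum of independent variables, and its moderate deviations obey Gaussian bounds with its true variance. For binary labels, the exceptions are exactly the models in which the fraction of ones in the solution fails to concentrate. This can be checked from the same MAP calls that are used to estimate the expectation.

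These results concern the fluctuations of $V$. They do not reduce the gap between $\E V$ and the log-partition function, which governs the number of restarts in the sampler of \cite{HMJ}. The converse in Theorem~\ref{thm:converse} is proved only for two labels. Finally, Theorems~\ref{thm:third} and~\ref{thm:identity} do not use attractiveness. They reduce the central limit theorem for any perturbed MAP problem to an estimate of one nonnegative quantity, which may be useful for frustrated models and other random optimization problems.

\begin{thebibliography}{99}\small

\bibitem{BTGW} M.~Balog, N.~Tripuraneni, Z.~Ghahramani and A.~Weller. Lost relatives of the Gumbel trick. In \emph{ICML}, 2017. arXiv:1706.04161.

\bibitem{BYY} B.~B{\l}aszczyszyn, D.~Yogeshwaran and J.~E. Yukich. Limit theory for Lipschitz-localized statistics in random geometric models. arXiv:2605.28430, 2026.

\bibitem{C09} S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 143, 2009.

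\bibitem{C15} S.~Chatterjee. Absence of replica symmetry breaking in the random field Ising model. \emph{Comm. Math. Phys.}, 337, 2015.

\bibitem{C19} S.~Chatterjee. Central limit theorem for the free energy of the random field Ising model. \emph{J. Stat. Phys.}, 175, 2019. arXiv:1710.09013.

\bibitem{Chen} W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions. Preprint, 2023.

\bibitem{Ehrhard} A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.}, 53, 1983.

\bibitem{FKG} C.~M. Fortuin, P.~W. Kasteleyn and J.~Ginibre. Correlation inequalities on some partially ordered sets. \emph{Comm. Math. Phys.}, 22, 1971.

\bibitem{HJ} T.~Hazan and T.~Jaakkola. On the partition function and random maximum a-posteriori perturbations. In \emph{ICML}, 2012. arXiv:1206.6410.

\bibitem{HMJ} T.~Hazan, S.~Maji and T.~Jaakkola. On sampling from the Gibbs distribution with random maximum a-posteriori perturbations. In \emph{NIPS}, 2013. arXiv:1309.7598.

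\bibitem{HOSMJ} T.~Hazan, F.~Orabona, A.~D. Sarwate, S.~Maji and T.~Jaakkola. High dimensional inference with random maximum a-posteriori perturbations. \emph{IEEE Trans. Inform. Theory}, 65, 2019. arXiv:1602.03571.

\bibitem{Newman} C.~M. Newman. Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.}, 74, 1980.

\bibitem{NP} I.~Nourdin and G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.

\bibitem{OHSJ} F.~Orabona, T.~Hazan, A.~D. Sarwate and T.~Jaakkola. On measure concentration of random maximum a-posteriori perturbations. arXiv:1310.4227, 2013.

\bibitem{PV} G.~Paouris and P.~Valettas. A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.}, 46, 2018.

\bibitem{PY} G.~Papandreou and A.~Yuille. Perturb-and-MAP random fields: using discrete optimization to learn and sample from energy models. In \emph{ICCV}, 2011.

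\bibitem{Pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.

\bibitem{Su} Z.-Y. Su. How to improve on the Efron--Stein inequality. arXiv:2611.31241, 2026.

\bibitem{vZ} W.~R. van Zwet. \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam, 1964.

\bibitem{WA} J.~Wehr and M.~Aizenman. Fluctuations of extensive functions of quenched random couplings. \emph{J. Stat. Phys.}, 60, 1990.

\end{thebibliography}

\end{document}
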